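\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\def\bs{\boldsymbol}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Soft landing of a multi-rotor UAV on a platform with unknown motion: A randomized high-gain observer approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how softly a multi-rotor with bounded, lagged rotors can land by a deadline $T$ on a platform with unknown motion, using noisy position and orientation measurements. The multi-rotor starts near hover above the platform. The platform's acceleration, the disturbances, and some of their derivatives are bounded by a small constant $L$. For noise bounded by $N\le L$, the least touchdown speed that deterministic control can guarantee has order $v_*=L^{1/5}N^{4/5}$, however large $T$ is. We show that randomization removes this floor when the platform motion and the noise are independent of the controller's random numbers. At a fixed small risk and for large $T$, an extended high-gain observer (EHGO) with a randomized descent attains a speed of order $v_*/\sqrt{\log(Tv_*/N)}$, and no controller attains a smaller order. We also prove matching bounds for weak white noise, and a soft-contact theorem for general closed loops. Finally, for an undisturbed multi-rotor above a platform whose bounded heave is hidden by noise, we find the exact exponent of the optimal failure probability at all but a discrete set of speed limits.
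\end{abstract}

\section{Introduction}
A multi-rotor that works from a moving ground vehicle has to land on it many times. If the two cannot communicate, the multi-rotor must infer the motion of the landing platform from its own sensors. It must then make contact without a damaging impact.

Boss, Srivastava, and Khalil~\cite{boss} treat this task as a tracking problem. Their EHGO estimates the platform's trajectory and the disturbances, and accounts for rotor dynamics. Noise appears in their simulation but not in their analysis. This leaves open the question that motivates their design: how softly can the multi-rotor land, and can any other controller do better?

Landing controllers have been built on optical flow~\cite{herisse} and visual servoing~\cite{serra}. Recent predictive designs address the touchdown time~\cite{izadi,schitz} and the impact itself~\cite{stephenson}. These works study particular controllers. We are not aware of an earlier result that determines the best touchdown speed, as a function of the deadline, over all controllers with noisy position measurements.

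Estimation theory suggests an answer. If a signal has fifth derivative bounded by $L$ and is measured with error at most $N$, its velocity can be recovered only to order $v_*=L^{1/5}N^{4/5}$. High-gain observers attain this order~\cite{vasiljevic}, and optimal constants are known for second-order signals~\cite{seeber}. We show that $v_*$ is also the limit for deterministic landing, but that randomized landing goes below it. The reason is a feature of the model in~\cite{boss}: the platform's motion is unknown, but it is generated without regard to the multi-rotor's plans.

Several of our ideas have precedents. Playing riskier actions with much smaller probabilities is a known strategy in absorbing and concurrent games~\cite{blackwell,dealfaro}. Related uses of randomness occur in prediction~\cite{drucker} and robot tasks~\cite{erdmann}. The shift property of the exponential distribution that we use also underlies differential privacy~\cite{dwork}. Our main lower bound rests on the Rice and Durbin crossing formulas~\cite{durbin,azais}.

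In this paper, we establish four results.
\begin{itemize}
\item Consider a closed loop that can be commanded to clear or to hit a surface, with bounded relative acceleration and Lipschitz dependence on the command. With $K$ randomized attempts, it makes contact at speed $O(1/\sqrt{\log K})$ in root mean square (\textit{Theorem~\ref{thm:general}}).
\item For the multi-rotor near hover, with small $L$ and either bounded or white noise, we bound the optimal probability of a hard landing from above and below. The exponents agree up to a constant factor, and an EHGO attains the upper bound (\textit{Theorem~\ref{thm:main}}).
\item In the same setting with bounded noise, no deterministic controller improves on the order $v_*$ (\textit{Theorem~\ref{thm:main}}).
\item For an undisturbed multi-rotor and bounded heave hidden by noise, the optimal failure probability is either eventually zero or of order $T^{-1/n}$ for an explicit integer $n$. A discrete set of speed limits is excluded (\textit{Theorem~\ref{thm:exact}}).
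\end{itemize}

Sections~\ref{sec:dyn} and~\ref{sec:ctl} present the model and the controller. Section~\ref{sec:ana} contains the analysis, Section~\ref{sec:ex} solves the heaving example, and Section~\ref{sec:con} concludes. The Appendix proves a general first-crossing estimate.

\section{System Dynamics}\label{sec:dyn}
All quantities are nondimensional, $\norm{\cdot}$ is the maximum norm, and $\bs e_z$ points upward. Outside Section~\ref{sec:ex}, the symbols $c$ and $C$ denote positive constants that depend only on the multi-rotor and may change from line to line.

\subsection{Multi-rotor Dynamics}
Following~\cite{boss}, we take
\begin{equation}\label{eq:plant}
\begin{split}
\dot R&=R[\Omega]_\times,\quad J\dot\Omega=-\Omega\times J\Omega+\bs\tau+\bs\sigma_\tau,\\
\ddot{\bs p}&=\frac{u_f}{m}R\bs e_z-g\bs e_z+\bs\sigma_\rho,\\
\tau_m\dot{\bs\omega}&=\bs\omega_{\rm des}-\bs\omega,\quad (u_f,\bs\tau)=bM\bs\omega^2.
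\end{split}
\end{equation}
Here $\bs p$ is the position, $R$ is the attitude with Euler angles $\bs\theta=(\phi,\theta,\psi)$, and $\Omega$ is the angular velocity. The thrust is $u_f$, the torque is $\bs\tau$, and $\bs\sigma_\rho,\bs\sigma_\tau$ are disturbances. The vector $\bs\omega^2$ contains the squared rotor speeds.

The parameters $m,J,g,\tau_m,b,M$ are known, and $M$ has rank four. Each entry of $\bs\omega_{\rm des}$ must lie in $[0,\omega_{\max}]$. The rotors start at known hover speeds $\bs\omega_0$, with entries in $(0,\omega_{\max})$ and $bM\bs\omega_0^2=(mg,\bs 0)$.

\subsection{Reference System Dynamics}
Let $\bs r(t)$ be the position of the platform and $\bs\rho=\bs p-\bs r$ the tracking error. The clearance is $h=\bs e_z^\top\bs\rho$.

\begin{assumption}[Platform and Disturbances]\label{as:main}
The path $\bs r$ is $C^5$ on $[0,T]$, with $\norm{\bs r^{(j)}}\le L$ for $2\le j\le5$. The disturbances $\bs\sigma_\rho(t,\bs\rho,\dot{\bs\rho})$ and $\bs\sigma_\tau(t,\bs\rho,\dot{\bs\rho},\bs\theta,\Omega)$ are $C^4$, and their partial derivatives of orders zero to four are bounded by $L$. At $t=0$, each of $\bs\rho-h_0L\bs e_z$, $\dot{\bs\rho}$, $\bs\theta$, and $\Omega$ has norm at most $L$.
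\end{assumption}

The constant $h_0\ge2$ depends only on the multi-rotor and is fixed in \textit{Lemma~\ref{lem:domain}}. The platform's speed is unrestricted.

\subsection{Measurements and Landing Objective}
The controller measures $\bs y=(\bs\rho,\bs\theta)+\bs w$ under one of two noise models.
\begin{itemize}
\item[(B)] $\bs w$ is any measurable signal with $\norm{\bs w}\le N$, where $0<N\le L$.
\item[(W)] $\bs w$ is Gaussian white noise with intensity $qI$, where $0<q\log T\le L^2$.
\end{itemize}
Define $\epsilon\in(0,1]$ by $N=L\epsilon^5$ in case (B), and by $q\log(T/\epsilon)=L^2\epsilon^{11}$ in case (W). In both cases set
\begin{equation*}
v_*=L\epsilon^4,\qquad \ell=\log(T/\epsilon).
\end{equation*}

A \emph{scenario} consists of a platform path, disturbance functions, and an initial state satisfying \textit{Assumption~\ref{as:main}}. In case (B) it also includes the noise signal. A \emph{controller} is a causal measurable map from $\bs y$ and a random seed to $\bs\omega_{\rm des}$ that gives unique closed-loop solutions. It may use $L$, $T$, and the noise level. The scenario does not depend on the seed or the white noise, and these two are independent.

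For the analysis, we continue \eqref{eq:plant} through $h=0$ as if the platform were not solid. Let $t_d$ be the first zero of $h$. The touchdown speed is $V=-\dot h(t_d)$, and we set $V=\infty$ if $h$ has no zero in $[0,T]$. The optimal failure probability for a speed limit $v$ is
\begin{equation}\label{eq:value}
P^*(v,T)=\inf_{\text{controllers}}\ \sup_{\text{scenarios}}\PP(V>v).
\end{equation}

\section{Control Design}\label{sec:ctl}
We first put the dynamics in normal form, then design the observer, and finally randomize the commanded clearance.

\subsection{Normal Form}
We use dynamic extension, as in~\cite{mistler}. Starting from hover values, the controller integrates $(u_f^{(3)},\dot{\bs\tau})=\bs u$, where $\bs u\in\mathbb R^4$ is a new input. It applies
\begin{equation}\label{eq:rotor}
\begin{split}
\hat{\bs\omega}&=\big(\bs\omega_0^2+(bM)^\dagger(u_f-mg,\bs\tau)\big)^{1/2},\\
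\bs\omega_{\rm des}&=\hat{\bs\omega}+\tau_m\dot{\hat{\bs\omega}},
\end{split}
\end{equation}
with the root taken entrywise. Then $\bs\omega\equiv\hat{\bs\omega}$, so the rotors deliver the intended thrust and torque without being measured. The command is admissible when
\begin{equation*}
X=(\bs\rho,\dot{\bs\rho},\bs\theta,\Omega,u_f-mg,\dot u_f,\ddot u_f,\bs\tau)\in\mathbb R^{18}
\end{equation*}
and $\bs u$ are small. If it ever ceases to be defined or admissible, the controller applies $\bs\omega_0$ from then on.

With no disturbances and $\ddot{\bs r}=0$, the linearization at $X=0$ is
\begin{equation}\label{eq:lin}
\ddot{\bs\rho}=(g\theta,\,-g\phi,\,u_f/m-g),\qquad \ddot{\bs\theta}=J^{-1}\bs\tau .
\end{equation}
It gives $(\bs\rho^{(5)},\psi^{(3)})=G\bs u$ for a constant invertible matrix $G$. Set $\bs u=G^{-1}\bs\nu$ and
\begin{equation*}
\bs\zeta=(\bs\rho,\dot{\bs\rho},\dots,\bs\rho^{(4)},\psi,\dot\psi,\ddot\psi)\in\mathbb R^{18}.
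\end{equation*}

\begin{lemma}[Normal Form]\label{lem:nf}
There are $\delta_0,C_0>0$ such that the following holds for all sufficiently small $L$ and every scenario. On $\norm{\bs\zeta},\norm{\bs\nu}\le\delta_0$, the vector $\bs\zeta$ is a time-dependent coordinate system with $\norm X\le C_0(\norm{\bs\zeta}+L)$, and
\begin{equation*}
(\bs\rho^{(5)},\psi^{(3)})=\bs\nu+\Phi(t,\bs\zeta,\bs\nu).
\end{equation*}
Moreover, $\norm{\Phi(t,0,0)}\le C_0L$ and
\begin{equation}\label{eq:Phi}
\norm{\partial\Phi/\partial(\bs\zeta,\bs\nu)}\le C_0(L+\norm{\bs\zeta}+\norm{\bs\nu}).
\end{equation}
\end{lemma}
\begin{proof}
Differentiating the outputs gives
\begin{equation*}
\begin{split}
\bs\zeta&=F_0(X)+F_1(t,X),\\
(\bs\rho^{(5)},\psi^{(3)})&=\bs\nu+f_0(X,\bs\nu)+f_1(t,X,\bs\nu),
\end{split}
\end{equation*}
where $F_0$ and $f_0$ are the smooth maps obtained with no disturbances and $\ddot{\bs r}=0$. By \eqref{eq:lin}, $F_0(0)=0$, the Jacobian of $F_0$ at zero is invertible, and $f_0$ and its Jacobian vanish at zero.

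Every term of $F_1$ and $f_1$ has a factor that is either an entry of some $\bs r^{(j)}$, $2\le j\le 5$, or a partial derivative of order at most three of a disturbance. Hence $F_1$, $f_1$, and their first derivatives in $(X,\bs\nu)$ are $O(L)$ on a fixed neighborhood of zero. For small $L$, the inverse function theorem applies to $F_0+F_1(t,\cdot)$ uniformly in $t$ and in the scenario. Substituting the inverse into $f_0+f_1$ gives $\Phi$ and the stated bounds.
\end{proof}

\subsection{Extended High-Gain Observer Design}
The normal form has three position channels of order $k=5$ and a yaw channel of order $k=3$. In one channel, denote the states by $\zeta_0,\dots,\zeta_{k-1}$, the input by $\nu$, and the measurement by $y=\zeta_0+w$. We use the EHGO~\cite{freidovich}
\begin{equation}\label{eq:ehgo}
\dot{\hat\zeta}_j=\hat\zeta_{j+1}+\mathbf 1_{\{j=k-1\}}\nu+\frac{\alpha_j}{\mu^{j+1}}(y-\hat\zeta_0)
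\end{equation}
for $0\le j\le k$. Here $\hat\zeta_{k+1}=0$, and $s^{k+1}+\alpha_0s^k+\dots+\alpha_k$ is a fixed Hurwitz polynomial.

The parameter $\mu(t)=\max\{1-\gamma t,\epsilon\}$ decreases gradually, which avoids peaking. All estimates start at zero, except that the estimate of $h$ starts at $h_0L$.

\subsection{Randomized Output Feedback Control}
In each channel let
\begin{equation}\label{eq:control}
\nu=-\hat\zeta_k-\sum_{j=0}^{k-1}\beta_j\mu^{j-k}\hat\zeta_j+\beta_0h_0L\,a(t),
\end{equation}
where $s^k+\beta_{k-1}s^{k-1}+\dots+\beta_0$ is a fixed Hurwitz polynomial. The last term is present only in the vertical channel. For $\mu=\epsilon$, it commands the clearance $h_0L\epsilon^5a(t)$.

Starting at $t=1/\gamma$, mark off
\begin{equation*}
K=\lfloor (T-1/\gamma)/(2S\epsilon)\rfloor
\end{equation*}
consecutive closed slots $I_1,\dots,I_K$ of length $2S\epsilon$, where $S$ is a constant. Given a \emph{depth} $d_i\in[0,1]$, set $a=1-2d_i$ on the first half of $I_i$. Set $a=1$ at all other times.

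To choose the depths, draw independent exponential variables $E_1,\dots,E_K$ with $\PP(E_i>x)=K^{-x}$. Independently, draw $i^*$ uniformly from $\{1,\dots,K\}$. Let
\begin{equation}\label{eq:depth}
d_{i^*}=1,\qquad d_i=\min\{E_i,1\}\quad(i\ne i^*).
\end{equation}
The multi-rotor thus makes many shallow dips, fewer deep ones, and a full descent at a random time. A platform motion that would strike a deep dip hard is far more likely to touch a shallower one first.

\section{Stability and Touchdown Analysis}\label{sec:ana}
We show that the closed loop stays near hover and has four simple properties. These properties alone bound the touchdown speed. We then prove that no controller does better in order.

\subsection{Restricting Domain of Operation}
Consider a clearance $h$ with a Lipschitz time derivative, whose restriction to $I_i$ depends measurably on $d_1,\dots,d_i$ only. We call it \emph{$(\Gamma,\Lambda)$-regular} if, for all depths and all $i$:
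\begin{itemize}
\item[(i)] $h>0$ before the first slot, at the ends of $I_i$, and throughout $I_i$ when $d_i=0$;
\item[(ii)] $\min_{I_i}h\le0$ when $d_i=1$;
\item[(iii)] $\min_{I_i}h$ is $\Lambda$-Lipschitz in $d_i$;
\item[(iv)] $\ddot h\le\Gamma$ almost everywhere on $I_i$.
\end{itemize}

\begin{lemma}[Domain of Operation]\label{lem:domain}
There are constants $\gamma,S,h_0,L_0$ such that, for $L\le L_0$ and $\ell\ge1$, the following holds on an event $\mathcal G$. For every scenario and all depths, the command \eqref{eq:rotor} is admissible on $[0,T]$, and $h$ is $(CL\epsilon^3,CL\epsilon^5)$-regular. On the slots, $\norm{\bs\rho}\le CL\epsilon^5$ and $\norm{\dot{\bs\rho}}\le Cv_*$.

In case (B), $\mathcal G$ is certain. In case (W), it depends only on the noise and has probability at least $1-e^{-\ell}$.
\end{lemma}
\begin{proof}
Let $\bs\xi$ collect the variables $\mu^{j-k}\zeta_j/L$ and $\mu^{j-k}\hat\zeta_j/L$ of all channels. In the time $s=\int_0^t dt'/\mu$, which is at most $e^\ell$,
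\begin{equation}\label{eq:scaled}
\frac{d\bs\xi}{ds}=(A-\dot\mu D)\bs\xi+h_0B_1a+B_2\frac{\Phi}{L}+B_3\bar{\bs w}.
\end{equation}
The matrices are constant, $D$ is diagonal with entries $k-j$, and $\bar w=w/(L\mu^k)$ in each channel. Also,
\begin{equation}\label{eq:size}
\norm{\bs\zeta}\le L\norm{\bs\xi},\qquad \norm{\bs\nu}\le CL(\norm{\bs\xi}+h_0).
\end{equation}

Set $\zeta_k=0$ and use the scaled states and estimation errors as coordinates. Then $A$ is block triangular, with the chosen Hurwitz polynomials as the characteristic polynomials of its blocks. Since $|\dot\mu|\le\gamma$, a quadratic Lyapunov function for $A$ also works for $A-\dot\mu D$ when $\gamma$ is small. The transition matrix therefore satisfies $\norm{\Pi(s,s')}\le Ce^{-c(s-s')}$ for $s\ge s'$, uniformly in small $\gamma$. Until $h_0$ is fixed, the constants below do not depend on it.

Let $\bs\xi^*$ have ones in the entries for $h$ and its estimate, and zeros elsewhere. Then $A\bs\xi^*+B_1=0$. By variation of constants,
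\begin{equation*}
\bs\xi=h_0\bs\xi^a+\bs\xi^w+\bs\xi^\Phi.
\end{equation*}
Here $\bs\xi^a$, $\bs\xi^w$, and $\bs\xi^\Phi$ are the responses to $B_1a$, $B_3\bar{\bs w}$, and $B_2\Phi/L$. Their initial values are $\bs\xi^*$, $0$, and $\bs\xi(0)-h_0\bs\xi^*$, respectively.

\emph{Command.} We have $\norm{\bs\xi^a}\le C_1$ for a constant $C_1$. If $a\equiv\pm1$ during the last $S$ units of scaled time, then
\begin{equation}\label{eq:settle}
\norm{\bs\xi^a\mp\bs\xi^*}\le C(\gamma+e^{-cS})\le\tfrac12,
\end{equation}
where the last inequality fixes $\gamma$ and $S$. The bound with the upper sign also holds if $a\equiv1$ since the start.

\emph{Noise.} In case (B), $\norm{\bar{\bs w}}\le1$, so $\norm{\bs\xi^w}\le C_2$ for a constant $C_2$. In case (W), $\bar w$ is white in the time $s$, with intensity $q/(L^2\mu^{2k+1})\le1/\ell$. On $[j,j+1]$,
\begin{equation*}
\bs\xi^w(s)=\Pi(s,j)\Big[\bs\xi^w(j)+\int_j^s\Pi(j,s')B_3\bar{\bs w}\,ds'\Big].
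\end{equation*}
The bracket is a centered Gaussian martingale with variance $O(1/\ell)$. The exponential maximal inequality and a union bound over $j$ give
\begin{equation*}
\PP(\sup\norm{\bs\xi^w}>C_2)\le Ce^{\ell-cC_2^2\ell}\le e^{-\ell}
\end{equation*}
for large $C_2$. Let $\mathcal G=\{\sup\norm{\bs\xi^w}\le C_2\}$.

\emph{Nonlinear terms.} Apart from the entry $\bs\rho$ itself, $F_0$ does not depend on $\bs\rho$. Thus \textit{Assumption~\ref{as:main}} gives $\norm{\bs\xi^\Phi(0)}\le C$ when $h_0L$ is small. As long as $\norm{\bs\xi}\le(C_1+1)h_0$, \textit{Lemma~\ref{lem:nf}} and \eqref{eq:size} give
\begin{equation*}
\norm\Phi/L\le C_0+Ch_0^2L\le2C_0,
\end{equation*}
provided $h_0^2L$ is small. Then $\norm{\bs\xi^\Phi}\le C_3$, with $C_3$ independent of $h_0$.

Fix $h_0=\max\{2,4(C_2+C_3)\}$, and then take $L_0$ small. On $\mathcal G$ we obtain
\begin{equation}\label{eq:close}
\norm{\bs\xi-h_0\bs\xi^a}\le h_0/4.
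\end{equation}
Hence $\norm{\bs\xi}$ never reaches $(C_1+1)h_0$, and \eqref{eq:close} holds on $[0,T]$. It follows that $X$ and $\bs u$ are $O(L)$, so the rotor command is admissible. On the slots, $\norm{\bs\rho^{(j)}}\le CL\epsilon^{5-j}$ for $j\le4$, which gives (iv). Properties (i) and (ii) follow from \eqref{eq:settle} and \eqref{eq:close}.

\emph{Sensitivity.} Change $d_i$ by $\tilde d$, keeping earlier depths fixed. The resulting difference $\tilde{\bs\xi}$ is zero at the start of $I_i$, and the noise cancels from its equation. By \eqref{eq:Phi},
\begin{equation*}
\sup_{I_i}\norm{\tilde{\bs\xi}}\le C|\tilde d|+CL\sup_{I_i}\norm{\tilde{\bs\xi}}.
\end{equation*}
After reducing $L_0$, the clearance changes by at most $CL\epsilon^5|\tilde d|$. This proves (iii).
\end{proof}

\subsection{Touchdown Under Randomized Descent}
The next result is not specific to multi-rotors.

\begin{theorem}[Soft Contact]\label{thm:general}
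Let $h$ be $(\Gamma,\Lambda)$-regular on $K\ge2$ slots, with depths given by \eqref{eq:depth}. Then touchdown is certain, and for every $v>0$,
\begin{equation*}
\PP(V>v)\le2K^{-v^2/(2\Gamma\Lambda)}.
\end{equation*}
In particular, $\EE V^2\le4\Gamma\Lambda/\log K$.
\end{theorem}
\begin{proof}
By (ii), touchdown occurs no later than slot $i^*$. Set $\delta=v^2/(2\Gamma\Lambda)$, and suppose that $t_d\in I_i$ and $V>v$. By (iv),
\begin{equation*}
h(t_d+s)\le-Vs+\Gamma s^2/2
\end{equation*}
for $s\ge0$ within the slot. The right side is nonpositive for $s\le V/\Gamma$, so by (i) the slot contains $t_d+V/\Gamma$. Therefore
\begin{equation}\label{eq:pen}
\min_{I_i}h\le-V^2/(2\Gamma)<-\Lambda\delta.
\end{equation}

Consider an auxiliary run with $d_i=\min\{E_i,1\}$ in every slot. Let $\chi_i$ indicate that this run has no contact before $I_i$. Given $E_1,\dots,E_{i-1}$, let $m_i(x)$ be the value of $\min_{I_i}h$ for $d_i=\min\{x,1\}$. This function is $\Lambda$-Lipschitz on $[0,\infty)$, and $m_i(0)>0$.

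Write $\PP_i$ for probability conditional on $E_1,\dots,E_{i-1}$, and put $\pi_i=\PP_i(m_i(E_i)\le0)$. A first contact happens at most once, so
\begin{equation}\label{eq:once}
\EE\sum_i\chi_i\pi_i\le1.
\end{equation}

Let $\mathcal H_i=\{x:m_i(x)<-\Lambda\delta\}$. The Lipschitz property gives $\mathcal H_i\subset(\delta,\infty)$ and $\mathcal H_i-\delta\subset\{m_i\le0\}$. Since $E_i$ is exponential,
\begin{equation*}
\PP_i(E_i\in\mathcal H_i)=K^{-\delta}\,\PP_i(E_i\in\mathcal H_i-\delta)\le K^{-\delta}\pi_i.
\end{equation*}
If $1\in\mathcal H_i$, then $[1,\infty)\subset\mathcal H_i$, and the same bound gives $1/K\le K^{-\delta}\pi_i$.

The actual and auxiliary runs agree before slot $i^*$, and $i^*$ is independent of the $E_i$. By \eqref{eq:pen} and \eqref{eq:once},
\begin{equation*}
\begin{split}
\PP(V>v)&\le\EE\sum_i\chi_i\Big[\PP_i(E_i\in\mathcal H_i)+\frac{\mathbf 1_{\{1\in\mathcal H_i\}}}{K}\Big]\\
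&\le2K^{-\delta}.
\end{split}
\end{equation*}
Integrating with respect to $v^2$ gives the bound on $\EE V^2$.
\end{proof}

\begin{remark}[Other Closed Loops]
The rule \eqref{eq:depth} does not use $\Gamma$, $\Lambda$, or $v$. For slots of fixed length, Gronwall's inequality gives (iii) whenever the closed-loop vector field and the clearance are uniformly Lipschitz in the state and the command. The theorem therefore also covers large disturbances, saturation, unknown actuator dynamics, and platforms that react to the vehicle, provided this Lipschitz condition and (i), (ii), and (iv) hold.
\end{remark}

\subsection{Optimality Among All Controllers}

\begin{theorem}[Optimal Touchdown Law]\label{thm:main}
There are $h_0,L_0,T_0,c,C>0$, depending only on the multi-rotor, such that the following holds under \textit{Assumption~\ref{as:main}} for $0<L\le L_0$ and $T\ge T_0$.

(a) Under either (B) or (W), for $0<v\le cv_*$,
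\begin{equation}\label{eq:law}
c\Big(\frac T\epsilon\Big)^{-Cv^2/v_*^2}\le P^*(v,T)\le3\Big(\frac T\epsilon\Big)^{-cv^2/v_*^2}.
\end{equation}
The controller of Section~\ref{sec:ctl} attains the upper bound for all these $v$ at once.

(b) Under (B), every deterministic controller has $V\ge cv_*$ in some scenario. Some deterministic controller has $V\le Cv_*$ in every scenario.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} For large $T_0$, we have $K\ge e^{\ell/2}\ge2$. Fix the scenario and a noise path in $\mathcal G$. By \textit{Lemma~\ref{lem:domain}}, \textit{Theorem~\ref{thm:general}} applies with $\Gamma\Lambda=Cv_*^2$. Hence
\begin{equation*}
\PP(V>v)\le2e^{-c\ell v^2/v_*^2}+e^{-\ell},
\end{equation*}
which gives the upper bound in \eqref{eq:law}. For (b), take $d_1=1$ and use $\norm{\dot{\bs\rho}}\le Cv_*$.

\emph{Setting for the lower bounds.} Remove the disturbances, start the multi-rotor level and at rest at $\bs p(0)=h_0L\bs e_z$, and let $\bs r=z(t)\bs e_z$. For a given controller, the height $p_z(\cdot)$ is a $C^1$ function. It is determined by the seed, the signal $z-w_z$, and the other noise components, where $w_z$ is the vertical position noise. In case (B), we take $w_z=z$ and set the other components to zero. Then $p_z$ depends only on the seed.

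\emph{Deterministic controllers.} If $p_z$ has no zero in $[0,T]$, then $z\equiv0$ gives $V=\infty$. Otherwise, let $t_1$ be its first zero and take
\begin{equation*}
z(t)=cN\tanh((t-t_1)/\epsilon).
\end{equation*}
This is a valid scenario for small $c$. We have $z<0<p_z$ before $t_1$, and $\dot p_z(t_1)\le0$. Hence $t_d=t_1$ and $V\ge cN/\epsilon=cv_*$.

\emph{Randomized controllers.} Let $Z$ be the smooth stationary Gaussian process defined in the Appendix. For a small constant $\eta\in(0,1]$, draw the platform motion as
\begin{equation*}
z(t)=\Sigma Z(t/\epsilon),\qquad \Sigma=\eta L\epsilon^5/\sqrt\ell .
\end{equation*}
Let $\mathcal B$ be the event that $|Z^{(j)}(s)|>\sqrt\ell/\eta$ for some $0\le j\le5$ and $s\in[0,e^\ell]$. Outside $\mathcal B$, we have $|z^{(j)}|\le L\epsilon^{5-j}$, so the scenario is valid.

By the Borell--TIS inequality~\cite[Thm.~2.1.1]{adler}, the supremum of $|Z^{(j)}|$ over a unit interval exceeds $x$ with probability at most $Ce^{-cx^2}$. Thus
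\begin{equation*}
\PP(\mathcal B)\le Ce^{\ell-c\ell/\eta^2}\le e^{-2\ell}
\end{equation*}
for small $\eta$. Fix such an $\eta$ with $1/\eta\ge M_0$, the constant of \textit{Lemma~\ref{lem:gauss}}. Then $p_z(0)/\Sigma\ge M_0$.

In case (B), condition on the seed and apply \textit{Lemma~\ref{lem:gauss}} to the curve $x(s)=p_z(\epsilon s)/\Sigma$. Speeds are measured in units of $\Sigma/\epsilon=\eta v_*/\sqrt\ell$, so
\begin{equation}\label{eq:bayes}
\PP(V>v)\ge ce^{-C\ell v^2/v_*^2}.
\end{equation}

In case (W), we show that part of the platform motion remains hidden. In the time $s=t/\epsilon$ and in units of $L\epsilon^5/\sqrt\ell$, the signal $z-w_z$ equals $\eta Z+W$, where $W$ is unit white noise independent of $Z$. Realize this pair as
\begin{equation*}
Z=\frac{Z_1+Z_2}{\sqrt2},\qquad W=\eta\frac{Z_2-Z_1}{\sqrt2}+W_0.
\end{equation*}
Here $Z_1,Z_2$ are independent copies of $Z$, whose spectral density is $|\hat\kappa|^2\le1$. The term $W_0$ is an independent stationary Gaussian noise with spectral density $1-\eta^2|\hat\kappa|^2$. The pair has the required law because $Z_1+Z_2$ and $Z_2-Z_1$ are independent.

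Now $\eta Z+W=\sqrt2\eta Z_2+W_0$ does not involve $Z_1$. Condition on the seed, $Z_2$, $W_0$, and the other noise components. The curve
\begin{equation*}
x(s)=\sqrt2\,p_z(\epsilon s)/\Sigma-Z_2(s)
\end{equation*}
is then fixed, and $h=\Sigma(x-Z_1)/\sqrt2$. With probability $1/2$, $Z_2(0)\le0$, and then $x(0)\ge M_0$. Applying \textit{Lemma~\ref{lem:gauss}} to $Z_1$ gives \eqref{eq:bayes} again.

In both cases, the supremum over valid scenarios is at least the right side of \eqref{eq:bayes} minus $\PP(\mathcal B)$. If $Cv^2\le v_*^2$ and $T_0$ is large, then $e^{-2\ell}$ is at most half of that right side. This proves the lower bound in \eqref{eq:law}.
\end{proof}

Solving \eqref{eq:law} for $v$ gives the following.

\begin{corollary}
Under the hypotheses of \textit{Theorem~\ref{thm:main}}, let $0<\delta\le c$ and $\ell\ge C\log(1/\delta)$. Then $\inf\{v:P^*(v,T)\le\delta\}$ is within constant factors of $v_*\sqrt{\log(1/\delta)/\ell}$. For fixed $\delta$, its order is
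\begin{equation*}
\frac{L^{1/5}N^{4/5}}{\ell^{1/2}}\ \text{ under (B)},\qquad
\frac{L^{3/11}q^{4/11}}{\ell^{3/22}}\ \text{ under (W)}.
\end{equation*}
\end{corollary}

\begin{remark}[Scope of the Limits]
The lower bounds remain valid for stronger actuators and for exact measurement of the multi-rotor's own state, provided $p_z$ is $C^1$.

The gain from randomization concerns the speed normal to the platform. Under (B), noise can hide each of the four horizontal motions $N\cos(t/\epsilon+j\pi/2)$, $j=0,\dots,3$. At any touchdown time, one of them gives a horizontal relative speed of at least $v_*/\sqrt2$. The horizontal bound $Cv_*$ of \textit{Lemma~\ref{lem:domain}} is therefore optimal in order for every risk below $1/4$.
\end{remark}

\section{Example: A Heaving Ground Vehicle}\label{sec:ex}
We now find the exact exponent for a platform that moves within a known range, such as the travel of a suspension. In place of \textit{Assumption~\ref{as:main}}, let $\bs r=z(t)\bs e_z$, where $z:\mathbb R\to[0,H]$ has an $L$-Lipschitz derivative. The numbers $L,H>0$ are arbitrary.

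The multi-rotor is undisturbed and starts in hover at a known height greater than $H$. The noise is bounded by some $N\ge H/2$. Define $P^*$ by \eqref{eq:value} for these scenarios. In this section, constants may depend on everything except $T$.

\begin{theorem}[Exact Exponent]\label{thm:exact}
If $v>\sqrt{LH}$, a deterministic descent gives $P^*(v,T)=0$ for large $T$. If $0<v<\sqrt{LH}$ and $2LH/v^2$ is not an integer, then for large $T$,
\begin{equation*}
cT^{-1/n}\le P^*(v,T)\le CT^{-1/n},\quad n=\Big\lfloor\frac{2LH}{v^2}\Big\rfloor-1.
\end{equation*}
\end{theorem}
\begin{proof}
Put $n=0$ in the first case.

\emph{Upper bound.} Let $\Delta=H/(n+2)$ and $v_0=\sqrt{2L\Delta}<v$. Using \eqref{eq:rotor} with $\bs\tau=0$ and $u_f=m(g+\ddot p_z)$, the multi-rotor follows any sufficiently slow smooth vertical path exactly. We use paths with speed at most $v-v_0$.

A \emph{hard} contact, meaning one with $V>v$, then requires $\dot z(t_d)>v_0$. Taylor's inequality, applied backward and forward over a time $v_0/L$, gives
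\begin{equation}\label{eq:landau}
z(t_d)>\Delta,\qquad z(t_d+v_0/L)>z(t_d)+\Delta.
\end{equation}
For $n=0$ this contradicts $z\le H$, so a slow descent to height zero succeeds.

For $n\ge1$, first descend to $H-\Delta$. By \eqref{eq:landau}, no contact at or above this height is hard. On a slot of fixed length, choose slow paths $p_1,\dots,p_{n+1}$ and intervals $U_2,\dots,U_{n+1}$ inside the slot such that:
\begin{itemize}
\item $p_1\equiv H-\Delta$, $p_j\ge H-j\Delta$ for $j\le n$, and $p_{n+1}$ reaches zero;
\item $p_j=p_{j-1}$ outside $U_j$;
\item $p_{j-1}=H-(j-1)\Delta$ on $U_j+[0,v_0/L]$.
\end{itemize}
These are nested dips, and they fit in any sufficiently long slot.

If $p_j$ makes a hard contact at time $t$, then $j\ge2$ and $p_{j-1}$ would make contact in the same slot. This is immediate for $t\notin U_j$. For $t\in U_j$, we have $z(t)\ge H-j\Delta$; when $j=n+1$, this follows from the first part of \eqref{eq:landau}. The second part then puts the platform above $p_{j-1}$ at time $t+v_0/L$.

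There is room for $K\ge cT$ slots. Let $\eta=K^{-1/n}$, which is at most $1/3$ for large $T$. In one uniformly random slot, fly $p_{n+1}$. In the others, independently fly $p_j$ with probability $b_j$, where $b_j=\eta^{j-1}$ for $2\le j\le n$ and $b_1\ge1/2$ is the remaining probability.

With $b_{n+1}=1/K$, we have $b_j\le2\eta b_{j-1}$ for all $j\ge2$. Define $\chi_i$ and $\pi_i$ for the run without the forced slot, as in the proof of \textit{Theorem~\ref{thm:general}}. In slot $i$, the sum of $b_j$ over the paths that make a hard contact is at most $2\eta\pi_i$. By \eqref{eq:once}, $\PP(V>v)\le2\eta$.

\emph{Lower bound.} Take $w_z=z-H/2$ and no other noise, and fix the seed. Then $p_z$ does not depend on $z$. We construct a distribution of platform motions against which every $C^1$ path with $p_z(0)>H$ fails with probability at least $cT^{-1/n}$.

Let $x_j=jH/(n+1)$, and choose $\Delta_1$ with $v^2/(2L)<\Delta_1<x_1$. For $1\le j\le n$, let $z_j$ be a bump that starts at rest at height zero. It accelerates at rate $L$ to height $x_{j+1}/2$, decelerates at rate $L$ to its top $x_{j+1}$, and returns symmetrically. While rising from $\Delta_1$ to $x_{j+1}-\Delta_1$, it has speed at least $v_1=\sqrt{2L\Delta_1}>v$.

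Shift time so that, on the rising part, $z_j(0)=x_j$ and $z_j(s_j)=x_{j+1}-\Delta_1$, where $s_j>0$. All these bumps are supported in $[-D_0,D_0]$ for some integer $D_0$.

Let $K=\lfloor T\rfloor+1$, and call the intervals $[i,i+1)$, $i\in\mathbb Z$, cells. Draw $j$ uniformly from $\{0,\dots,n\}$, and set $z\equiv0$ if $j=0$. Otherwise, draw a residue class modulo $2D_0+2$ uniformly. Activate each cell of this class independently with probability
\begin{equation*}
a_j=K^{-j/n}/(4D_0+6).
\end{equation*}
For each active cell, add a bump $z_j(t-\vartheta)$ with $\vartheta$ uniform in that cell. The supports are disjoint, so the resulting motion is valid.

If $p_z$ does not reach $x_1$ by time $T$, it fails when $j=0$. Otherwise, let $t_1$ be the first time it does. Let $\mathcal E_j=\{t\in[0,t_1]:p_z(t)\le x_j\}$, and let $N_j$ count the cells that meet $\mathcal E_j$. Then $N_1\ge1$ and $N_{n+1}\le K$. Taking the least $j\ge1$ with $N_{j+1}\le K^{j/n}$ gives $j\le n$ and
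\begin{equation}\label{eq:pigeon}
N_j\ge K^{(j-1)/n},\qquad N_{j+1}\le K^{j/n}.
\end{equation}

Let $U=\mathcal E_j+[-s_j,0]$, so that $|U|\ge cN_j$. Consider a single bump $z_j(t-\vartheta)$ with $\vartheta\in U$. There is a time $t_0\in\mathcal E_j\cap[\vartheta,\vartheta+s_j]$, and first contact occurs at some $t\le t_0$. If $t<\vartheta$, then $t\in\mathcal E_j$. Otherwise, $t\in[\vartheta,t_0]$. In both cases $t\in U$.

This contact is on the rising part, at a height between $x_1$ and $x_{j+1}-\Delta_1$. Inverting that part of the bump gives
\begin{equation*}
\vartheta=\Theta(t):=t-z_j^{-1}(p_z(t)),\qquad 0\le\dot\Theta(t)\le V/v_1.
\end{equation*}
The shifts in $U$ with $V\le v$ thus lie in the image under $\Theta$ of a subset of $U$ on which $|\dot\Theta|\le v/v_1$. Their measure is at most $(v/v_1)|U|$. The shifts that cause a hard contact by time $t_1$ therefore have measure at least $cN_j$.

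Only cells within distance $D_0$ of $\mathcal E_{j+1}$ can cause a contact by time $t_1$. There are at most $(2D_0+3)N_{j+1}$ of them. Given that one of them is active, \eqref{eq:pigeon} shows that all the others are inactive with probability at least $1/2$. Sum over the disjoint events that exactly one of these cells is active and has a hard shift. The failure probability is at least $ca_jN_j\ge cK^{-1/n}$. Averaging over the seed completes the proof.
\end{proof}

As $v^2$ falls through $LH$, $2LH/3$, $LH/2$, and so on, the optimal failure probability changes from zero to order $T^{-1}$, then $T^{-1/2}$, then $T^{-1/3}$.

\section{Conclusion and Future Directions}\label{sec:con}
We determined, up to constant factors, how softly a multi-rotor near hover can land on a gently maneuvering platform from noisy position and orientation measurements. Under bounded noise, deterministic control is limited by the accuracy of velocity estimation, while a randomized descent can land arbitrarily softly given enough time. The improvement is logarithmic in the deadline, and the lower bound shows that this slow rate is unavoidable. For hidden bounded heave, we also found the exact exponent of the failure probability away from its jumps.

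Several questions remain. The constants in the exponents of \eqref{eq:law} do not match, and we have not treated the jump points in \textit{Theorem~\ref{thm:exact}}. Our lower bounds assume additive noise, so sensors whose error shrinks with the clearance need a separate analysis. Experiments are also needed to measure the benefit at practical deadlines.

\section*{Appendix}
\textit{\textbf{First Crossing of an Arbitrary Curve:}}
Fix a smooth even function $\kappa\ge0$ that is supported in $[-\frac12,\frac12]$, is nonincreasing on $[0,\infty)$, and has $\int\kappa^2=1$. Its Fourier transform satisfies $|\hat\kappa|\le\int\kappa\le1$. Let $Z$ be the convolution of $\kappa$ with unit white noise.

The process $Z$ is smooth, stationary, and Gaussian, with unit variance. Its covariance $\varrho=\kappa*\kappa$ vanishes outside $[-1,1]$. It is nonincreasing on $[0,\infty)$, since $\kappa$ is a mixture of indicators of centered intervals. Set $\lambda=-\varrho''(0)>0$, which is the variance of $Z'$. Then $1-\varrho(s)\ge c_\varrho s^2$ on $[0,1]$ for some $c_\varrho>0$.

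We use the weighted Rice formula~\cite[Thm.~6.4]{azais}; see also~\cite{armentano}. Let $Y$ be a Gaussian process on a compact interval, with $C^1$ paths and with $Y(t)$ having a density $f_t$ for every $t$. Then
\begin{equation}\label{eq:rice}
\begin{split}
&\EE\sum_{t:\,Y(t)=0}F(t,Y')\\
&\quad=\int\EE\big[|Y'(t)|F(t,Y')\,\big|\,Y(t)=0\big]f_t(0)\,dt
\end{split}
\end{equation}
for every bounded $F$ that is jointly continuous, with the uniform norm on the path $Y'$. By monotone convergence, $F$ may also be the indicator of an open set.

\begin{lemma}[First-Crossing Speed]\label{lem:gauss}
There are $M_0,c,C>0$, depending only on $\kappa$, with the following property. Let $x$ be any $C^1$ function on any interval $[0,T']$, with $x(0)\ge M_0$. Let $V$ be the value of $Z'-x'$ at the first time that $Z=x$, or $\infty$ if there is none. Then for every $v\ge0$,
\begin{equation*}
\PP\big(Z(0)<x(0),\ V>v\big)\ge ce^{-Cv^2}.
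\end{equation*}
\end{lemma}
\begin{proof}
Let $\varphi$ and $Q$ be the standard normal density and upper tail, and write $u_-=\max\{-u,0\}$. Gaussian regression gives
\begin{equation}\label{eq:reg}
Z(t-s)=Z(t)\varrho(s)+Z'(t)\varrho'(s)/\lambda+\tilde Z_t(s).
\end{equation}
Here $Z(t)$, $Z'(t)$, and the process $\tilde Z_t$ are independent, and the law of $\tilde Z_t$ does not depend on $t$. Also, $\tilde Z_t(0)=\tilde Z_t'(0)=0$, and $\tilde Z_t(s)=Z(t-s)$ for $s\ge1$.

Choose $G_0$ so that, with probability at least $3/4$, $|\tilde Z_t(s)|\le G_0s^2$ on $[0,1]$. Choose $s_0\in(0,1]$ so that $\varrho'(s)\le-\lambda s/2$ on $[0,s_0]$. Then fix $M_1$ and $M_0$ with
\begin{equation*}
c_\varrho M_1>G_0+\frac1{s_0},\qquad Q(M_0)=\frac{Q(M_1)}{2(1+\sqrt\lambda)}.
\end{equation*}

Let $\pi(t)$ be the probability that $Z\ge x$ somewhere on $[0,t]$. By \eqref{eq:rice} with $F=1$, this function is continuous. If $\pi(T')<Q(M_1)$, there is no crossing with probability at least $1/2$, and we are done. Otherwise, let $t_1$ be the first time with $\pi(t_1)=Q(M_1)$. Since $\pi(t)\ge Q(x(t))$, we have $x\ge M_1$ on $[0,t_1]$.

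\emph{Step 1: times at which the curve has not retreated quickly.} On $[0,t_1]$ define
\begin{equation*}
\bar x(t)=\min_{0\le s\le t}\big(x(s)+t-s\big),\quad \mathcal R=\{t>0:\bar x(t)=x(t)\}.
\end{equation*}
The function $\bar x\le x$ is Lipschitz. Almost everywhere, $\bar x'=x'$ on $\mathcal R$ and $\bar x'=1$ off $\mathcal R$. For $t\in\mathcal R$,
\begin{equation}\label{eq:record}
x(t-s)\ge x(t)-s\quad(0\le s\le t),\qquad x'(t)\le1.
\end{equation}
We claim that
\begin{equation}\label{eq:I}
\mathcal I:=\int_{\mathcal R}\varphi(x)(1+x'_-)\,dt\ge Q(M_0).
\end{equation}

A path that reaches $x$ also reaches $\bar x$. Counting upcrossings gives
\begin{equation}\label{eq:up}
Q(M_1)\le Q(M_0)+\int_0^{t_1}\varphi(\bar x)(\sqrt\lambda+\bar x'_-)\,dt.
\end{equation}
To justify this for a Lipschitz curve, apply \eqref{eq:rice} to $C^1$ minorants of $\bar x$ that converge uniformly and whose derivatives converge in $L^1$. Next,
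\begin{equation*}
\int_0^{t_1}\varphi(\bar x)\bar x'\,dt=Q(x(0))-Q(\bar x(t_1))\le Q(M_0).
\end{equation*}
Since $\bar x'=1$ off $\mathcal R$, this implies
\begin{equation*}
\int_{[0,t_1]\setminus\mathcal R}\varphi(\bar x)\,dt\le Q(M_0)+\int_{\mathcal R}\varphi(x)x'_-\,dt.
\end{equation*}
Substitution into \eqref{eq:up} gives $Q(M_1)\le(1+\sqrt\lambda)(Q(M_0)+\mathcal I)$, which proves \eqref{eq:I}.

\emph{Step 2: a fast crossing at such a time is often the first.} Fix $t\in\mathcal R$. The event that $\tilde Z_t(s)<x(t-s)$ for all $s\in[1,t]$ has probability at least $1-\pi(t_1)\ge1/2$. With probability at least $1/4$, this event holds together with $|\tilde Z_t(s)|\le G_0s^2$ on $[0,1]$.

Suppose both hold, and condition on $Z(t)=x(t)$ and $Z'(t)=u\ge2$. For $0<s\le\min\{1,t\}$, \eqref{eq:reg} and \eqref{eq:record} give
\begin{equation*}
\begin{split}
(x-Z)(t-s)&\ge(c_\varrho M_1-G_0)s^2-s-u\varrho'(s)/\lambda\\
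&>s^2/s_0-s-u\varrho'(s)/\lambda\ \ge\ 0.
\end{split}
\end{equation*}
The last step uses $-u\varrho'(s)/\lambda\ge s$ for $s\le s_0$, and $\varrho'\le0$ for $s\ge s_0$. Hence $Z<x$ on $[0,t)$ with conditional probability at least $1/4$.

\emph{Step 3: counting first crossings.} Apply \eqref{eq:rice} on $[0,t_1]$ to $Y=Z-x$. Let $F$ be the indicator of the open set
\begin{equation*}
\Big\{Y'(t)>v,\ \min_{0\le a\le1}\int_0^1Y'(t-abt)\,db>0\Big\}.
\end{equation*}
At a zero $t>0$ of $Y$, this condition says exactly that $Y<0$ on $[0,t)$ and $Y'(t)>v$. The left side of \eqref{eq:rice} is therefore at most the probability in the lemma.

For $t\in\mathcal R$ and $Z'(t)>v+2$, \eqref{eq:record} gives both $Y'(t)>v$ and $Y'(t)\ge1+x'(t)_-$. By Step 2 and \eqref{eq:I}, the right side of \eqref{eq:rice} is at least
\begin{equation*}
\frac14\,Q\Big(\frac{v+2}{\sqrt\lambda}\Big)\,\mathcal I\ge ce^{-Cv^2}.
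\end{equation*}
\end{proof}

\end{document}
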